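# Boundary Conditions for Explicitly Solvable Optimal Control Problems on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of right-invariant optimal control problems on compact Lie groups, Baillieul wrote the extremals as products of exponentials and left open how to select the optimal one for given endpoints. We study this question on simply connected groups, for costs which exceed a bi-invariant cost only along a subalgebra $\mathfrak k$ containing no nonzero ideal. If the projection of $\mathfrak k$ on each simple factor has dimension at most two, the problem is equivalent to maximizing an explicit concave function on $\mathfrak k$. This yields all optimal controls and a formula for the time at which each extremal loses optimality. For every other $\mathfrak k$, the same reduction fails on an open set of endpoints. We then consider $SU(N)$ with the diagonal directions either forbidden or given a fixed positive rational weight $\lambda\ne1$. Although the extremals are explicit, it is NP-hard to compute the optimal cost to inverse-polynomial accuracy. When these directions are forbidden or $\lambda>1$, the optimal controls for one endpoint, taken up to sign, can form any nonempty real projective variety.

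**Key Words.** Right-invariant systems, sufficient conditions, duality, cut locus, computational complexity.

## 1. Introduction

Solving an optimal control problem requires two steps: integrating the necessary conditions, and deciding which of the extremals joining the given endpoints is the best. For linear–quadratic problems, the second step is linear algebra. Building on work of Brockett (Ref. 2), Baillieul (Ref. 1, Corollary 4.1) carried out the first step for a large class of problems on compact Lie groups and deferred the second. Our purpose is to find out how far the second step can be carried.

Much more is known about the first step than about the second. Product formulas for extremals appear in Refs. 3 and 4. The boundary value problem has been solved on $SU(2)$, in the Riemannian case by Sakai (Ref. 5) and in the sub-Riemannian case by Boscain and Rossi (Ref. 6). On larger groups, there are results for special endpoints (Refs. 7 and 8) and a general symmetry reduction (Ref. 9).

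The work closest to ours concerns nilpotent groups of step two. Barilari, Boscain, and Gauthier (Ref. 10) found the cut time in corank two, and Li (Ref. 11) compared the squared distance with the supremum of a concave function. In those groups, the endpoint depends quadratically on the control, which is not so here.

In Section 2, we introduce a finite-dimensional dual problem, which bounds the cost from below. Theorem 3.1 shows that the bound is exact, in groups of any dimension, when at most two directions in each simple factor are forbidden or penalized. The boundary value problem is then solved completely. Theorem 4.1 shows that this dimension condition is also necessary for exactness. Section 5 shows that the difficulty does not come from the method. For one natural family of problems on $SU(N)$, the optimal controls can form arbitrarily complicated sets, and the optimal cost cannot be computed efficiently unless P = NP.

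Let $G$ be a compact, connected, simply connected matrix group. Its Lie algebra $\mathfrak g$ is a sum of simple ideals $\mathfrak g_1,\dots,\mathfrak g_r$ and carries an invariant inner product $\langle\cdot,\cdot\rangle$. Let $\mathfrak k$ be a subalgebra containing no nonzero ideal of $\mathfrak g$, and let $P$ be the orthogonal projection onto $\mathfrak k$. Let $C\le I$ be a symmetric operator on $\mathfrak g$ which has range $\mathfrak k$ and commutes with $\operatorname{ad}\mathfrak k$. Put $h_0=\operatorname{range}(I-C)$. The inverses of $C$ and $I-C$ are taken on their ranges.

**Optimization Problem.** Given $X_1\in G$, find all square-integrable controls $U(t)\in h_0$ which steer

$$\dot X(t)=U(t)X(t) \tag{1}$$

from $X(0)=I$ to $X(1)=X_1$ and minimize

$$\eta(U)=\int_0^1\langle U,(I-C)^{-1}U\rangle\,dt. \tag{2}$$

The minimum is denoted by $\eta^*(X_1)$.

**Remark 1.1.** In Corollary 4.1 of Ref. 1, the cost has weights $\lambda_j$ on commuting subalgebras $k_j$, one further subalgebra $k_s$ is forbidden, and the complement has weight $\lambda_0$. With $\lambda_0=1$, this corresponds to $C=1-1/\lambda_j$ on $k_j$, $C=1$ on $k_s$, and $C=0$ on the complement. The $\lambda$-auxiliary problems of Ref. 1, in which the forbidden directions receive a finite weight $\lambda$, have the same form.

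**Remark 1.2.** A drift $A$ such that $\operatorname{ad}A$ commutes with $C$ is removed by replacing $X(t)$ with $e^{-tA}X(t)$. This covers the drifts in that corollary. Other final times reduce to $1$ by scaling. For a quotient of $G$ by a central subgroup, one compares the finitely many lifts of the endpoint.

**Remark 1.3.** The orthogonal complement of $\mathfrak k^\perp+[\mathfrak k^\perp,\mathfrak k^\perp]$ is an ideal contained in $\mathfrak k$. Hence $\mathfrak g=h_0+[h_0,h_0]$. It follows that optimal controls exist, that $\eta^*$ is continuous, and that every optimal control is a normal extremal (Ref. 1, Theorem 3.3, and Ref. 12).

A normal extremal has $U=(I-C)M$ and $\dot M=[U,M]$. Since $C[CM,M]=[CM,CM]=0$, the element $CM$ is constant. With $\Xi=M(0)$, we obtain Baillieul's formulas

$$U_\Xi(t)=e^{-t\operatorname{ad}C\Xi}(I-C)\Xi,\qquad X_\Xi(t)=e^{-tC\Xi}e^{t\Xi},\qquad \eta(U_\Xi)=\langle\Xi,(I-C)\Xi\rangle. \tag{3}$$

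## 2. Dual Problem

In Sections 2–4, we assume that

$$0\le C\le I.$$

Thus, the directions in $\mathfrak k$ are penalized or forbidden.

For $g\in G$, let $d(g)$ be the bi-invariant distance from $I$ to $g$, and let

$$\operatorname{Log}g=\{\Xi\in\mathfrak g: e^\Xi=g,\ |\Xi|=d(g)\}.$$

Let $\rho(\Xi)$ be the spectral radius of $\operatorname{ad}\Xi$. In $\mathfrak{su}(N)$, $\rho(iH)$ is the difference between the largest and smallest eigenvalues of $H$. We use two classical facts (Refs. 13 and 14).

(F1) If $\dot Y=VY$, $Y(0)=I$, and $Y(1)=g$, then $\int_0^1|V|^2dt\ge d(g)^2$. Equality holds exactly when $V$ is a constant in $\operatorname{Log}g$.

(F2) Since $G$ is simply connected, $\operatorname{Log}g=\{\Xi:e^\Xi=g,\ \rho(\Xi)\le2\pi\}$. The centralizer of $g$ is connected, and $\operatorname{Log}g$ is one of its adjoint orbits.

In particular, $d(g)$ and $\operatorname{Log}g$ are found by diagonalizing $g$. Define the *dual function* on $\mathfrak k$ by

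$$\phi(\Lambda)=d(e^\Lambda X_1)^2-\langle\Lambda,C^{-1}\Lambda\rangle. \tag{4}$$

It is continuous and tends to $-\infty$ at infinity, so it attains its maximum.

**Theorem 2.1.** Let $U$ steer (1) to $X_1$, and let $\Lambda\in\mathfrak k$. Then $\eta(U)\ge\phi(\Lambda)$. Equality holds if and only if $U=U_\Xi$ for some $\Xi$ with

$$\Xi\in\operatorname{Log}(e^\Lambda X_1),\qquad C\Xi=\Lambda. \tag{5}$$

**Proof.** We claim that, for $U\in h_0$,

$$\langle U,(I-C)^{-1}U\rangle\ge|U+\Lambda|^2-\langle\Lambda,C^{-1}\Lambda\rangle, \tag{6}$$

with equality exactly when $C(U+\Lambda)=\Lambda$. Let $u,l$ be the components of $U,\Lambda$ along an eigenvector of $C$ with eigenvalue $c$. If $0<c<1$, then

$$\frac{u^2}{1-c}-(u+l)^2+\frac{l^2}{c}=\frac{(c(u+l)-l)^2}{c(1-c)}.$$

If $c=0$, then $l=0$; if $c=1$, then $u=0$. In these two cases, the component contributes equally to both sides of (6), and $c(u+l)=l$. This proves the claim.

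Put $Y(t)=e^{t\Lambda}X(t)$. Then $\dot Y=VY$, where $V=e^{t\operatorname{ad}\Lambda}(U+\Lambda)$, and $Y(1)=e^\Lambda X_1$. Integrating (6) and applying (F1) gives $\eta(U)\ge\phi(\Lambda)$.

Because $C$ commutes with $\operatorname{ad}\Lambda$, equality in (6) means $CV=\Lambda$. Thus $\eta(U)=\phi(\Lambda)$ exactly when $V$ is a constant $\Xi$ satisfying (5). In that case, $U=U_\Xi$. ∎

**Corollary 2.1.** If $\rho(\Xi)\le2\pi$, then $U_\Xi$ is optimal. The optimal controls with the same endpoint are the $U_{\Xi'}$ with $\Xi'\in\operatorname{Log}e^\Xi$ and $P\Xi'=P\Xi$.

**Proof.** Take $\Lambda=C\Xi$ and $X_1=X_\Xi(1)$, and use (F2). ∎

## 3. Complete Solution

Theorem 2.1 solves the problem whenever (5) has a solution. We show that it always has one under the following condition.

**Condition (D).** The projection of $\mathfrak k$ on each simple ideal $\mathfrak g_i$ has dimension at most two.

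A subalgebra of a compact Lie algebra of dimension at most two is abelian, so (D) implies that $\mathfrak k$ is abelian. The dimension of $\mathfrak k$ itself may be large.

As in the S-procedure for quadratic problems (Ref. 15), exactness of the dual bound will come from convexity of a numerical range. The required result is due to Tam (Ref. 16).

**Lemma 3.1.** The image of an adjoint orbit of a compact connected Lie group under a linear map of rank at most two is convex.

**Proof.** A linear function on such an orbit has connected level sets (Atiyah, Ref. 17). The image lies in a plane, and the preimage of any line in that plane is such a level set. Hence the image meets every line in a connected set. ∎

**Theorem 3.1.** Assume (D). For every $X_1\in G$, the following results hold:

(i) $\phi$ is concave, and

$$\eta^*(X_1)=\max_{\Lambda\in\mathfrak k}\ \{d(e^\Lambda X_1)^2-\langle\Lambda,C^{-1}\Lambda\rangle\}; \tag{7}$$

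(ii) if $\Lambda$ is any maximizer, then $\Xi\mapsto U_\Xi$ is a bijection from the solutions of (5) onto the optimal controls.

**Proof.** The path $e^{t\mu}e^{t\Xi}$ has constant speed $|\mu+\Xi|$. Hence

$$d(e^\mu e^\Xi)\le|\Xi+\mu|. \tag{8}$$

Let $\Lambda,\mu\in\mathfrak k$ and $\Xi\in\operatorname{Log}(e^\Lambda X_1)$. Since $\mathfrak k$ is abelian and $C^{-1}\ge I$ on $\mathfrak k$, (8) gives

$$\phi(\Lambda+\mu)\le\phi(\Lambda)+2\langle\mu,\Xi-C^{-1}\Lambda\rangle.$$

Thus $\phi$ has an affine majorant touching it at each point, so it is concave.

Now let $\Lambda$ be a maximizer, and put $g=e^\Lambda X_1$. Fix $\mu\in\mathfrak k$. For $s>0$, choose $\Xi_s\in\operatorname{Log}(e^{s\mu}g)$. By (8), $d(g)\le|\Xi_s-s\mu|$. Therefore

$$0\ge\phi(\Lambda+s\mu)-\phi(\Lambda)\ge2s\langle\mu,\Xi_s-C^{-1}\Lambda\rangle-s^2\langle\mu,(I+C^{-1})\mu\rangle.$$

Divide by $s$ and let $s\to0$ along a sequence on which $\Xi_s$ converges. The limit $\Xi$ lies in $\operatorname{Log}g$ and satisfies

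$$\langle\mu,P\Xi-C^{-1}\Lambda\rangle\le0.$$

Since $\mu$ is arbitrary, no hyperplane strictly separates $C^{-1}\Lambda$ from the compact set $P(\operatorname{Log}g)$. Hence $C^{-1}\Lambda$ lies in its convex hull.

Write $g=(g_1,\dots,g_r)$ according to the simple factors. Then

$$P(\operatorname{Log}g)=P(\operatorname{Log}g_1)+\dots+P(\operatorname{Log}g_r).$$

The restriction of $P$ to $\mathfrak g_i$ is adjoint to the projection $\mathfrak k\to\mathfrak g_i$, so it has rank at most two. By (F2) and Lemma 3.1, each summand is convex, and so is the sum. Thus $C^{-1}\Lambda=P\Xi$ for some $\Xi\in\operatorname{Log}g$. This $\Xi$ solves (5).

Every solution of (5) satisfies $X_\Xi(1)=X_1$. Theorem 2.1 now gives (7) and identifies the optimal controls. The correspondence is injective because $U_\Xi(0)=\Xi-\Lambda$. ∎

The *cut time* of an extremal is the supremum of the $T$ for which it is optimal on $[0,T]$.

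**Theorem 3.2.** Assume (D). If $U_\Xi\ne0$, its cut time is

$$t_{\rm cut}=2\pi\big/\min\{\rho(\Xi+Z):Z\in h_0^\perp,\ [Z,\Xi]=0\}. \tag{9}$$

In particular, $t_{\rm cut}=2\pi/\rho(\Xi)$ unless a nonzero forbidden direction commutes with $\Xi$.

**Proof.** Since $U_{T\Xi}(t)=TU_\Xi(Tt)$, Theorem 3.1 and Corollary 2.1 show that $U_\Xi$ is optimal on $[0,T]$ exactly when $U_\Xi=U_{\Xi+Z}$ for some $Z$ with $T\rho(\Xi+Z)\le2\pi$.

These two controls have the same initial value exactly when $(I-C)Z=0$, that is, $Z\in h_0^\perp$. Their initial derivatives then agree exactly when $[Z,(I-C)\Xi]=0$. Since $\mathfrak k$ is abelian, this means $[Z,\Xi]=0$. Conversely, by (3), the two conditions imply that the controls coincide. ∎

**Corollary 3.1.** Assume (D), and let $\Delta$ be the bi-invariant diameter of $G$.

(i) The largest value of $\eta^*$ on $G$ is $\Delta^2$, whatever $C$ may be.

(ii) Let $\eta_\lambda^*$ be the optimal cost when the forbidden directions are given the weight $\lambda>1$. Then, on all of $G$,

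$$0\le\eta^*-\eta^*_\lambda\le\Delta^2/(\lambda-1).$$

**Proof.** Formula (7) gives $d(X_1)^2\le\eta^*(X_1)\le\Delta^2$, which proves (i).

At a maximizer, $\phi(\Lambda)\ge0$, so $|\Lambda|^2\le\langle\Lambda,C^{-1}\Lambda\rangle\le\Delta^2$. Introducing the weight $\lambda$ increases $C^{-1}$ by $1/(\lambda-1)$ on $h_0^\perp$. Theorem 2.1, applied to the new problem with the same $\Lambda$, gives the upper bound in (ii). The lower bound holds because the set of controls has been enlarged. ∎

Thus, forbidding two commuting directions never increases the cost of the most expensive endpoint.

**Example 3.1.** Consider $\dot X=iH(t)X$ on $SU(3)$, with $H$ Hermitian and zero on the diagonal, and with cost $\int_0^1\operatorname{tr}H^2dt$. This is Example 4.1 of Ref. 1 with the two drift coefficients made into controls. The extremals are

$$X(t)=e^{-it\operatorname{diag}M}e^{itM},$$

where $M$ is Hermitian and traceless, with eigenvalues $m_1\ge m_2\ge m_3$. If at least two of $M_{12},M_{13},M_{23}$ are nonzero, then

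$$t_{\rm cut}=2\pi/(m_1-m_3).$$

The optimal controls for any endpoint are obtained by maximizing a concave function of two variables and then solving (5). The largest optimal cost is $8\pi^2/3$. Theorems 3.1 and 3.2 apply in the same way to $Sp(2)$ and $G_2$ with a maximal torus forbidden.

## 4. Necessity of the Dimension Condition

For a root $\theta$, let $\mathfrak s_\theta\cong\mathfrak{su}(2)$ be the subalgebra spanned by its real root plane and its coroot. In a simple algebra, the $\mathfrak s_\theta$ belonging to long roots are all conjugate.

**Lemma 4.1.** Let $G$ be simple, let $\theta$ be a long root, and let $\mathfrak l\subseteq\mathfrak g$ be a subalgebra of dimension at least three. Then $(\operatorname{Ad}_g\mathfrak s_\theta)\cap\mathfrak l^\perp=0$ for all $g$ in an open dense subset of $G$.

**Proof.** The condition says that the projection of $\operatorname{Ad}_g\mathfrak s_\theta$ on $\mathfrak l$ has rank three. This is the nonvanishing of a polynomial map. It suffices to verify it for one $g$, which may be taken in the complexified group.

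Suppose that $[a,b]\ne0$ for some $a,b\in\mathfrak l$. Let $e_1,e_2,e_3$ be a basis of $\mathfrak s_\theta$, and average $\operatorname{Ad}_g(e_1\wedge e_2\wedge e_3)$ over $G$. Since $\mathfrak g$ is simple, every invariant element of $\bigwedge^3\mathfrak g$ is a multiple of the Cartan form $\langle x,[y,z]\rangle$. The multiple is nonzero here, because $\langle e_1,[e_2,e_3]\rangle\ne0$. The average therefore pairs nontrivially with $a\wedge b\wedge[a,b]$. So does some $\operatorname{Ad}_g(e_1\wedge e_2\wedge e_3)$, as required.

Suppose instead that $\mathfrak l$ lies in a Cartan subalgebra $\mathfrak t$. The long roots span $\mathfrak t^*$, so we may assume that $\theta$ does not vanish on $\mathfrak l$. Its coroot $h$ grades $\mathfrak g_{\mathbb C}$ in degrees $-2,\dots,2$, with $e_{\pm\theta}$ in degrees $\pm2$.

The parts of nonzero degree generate an ideal, hence all of $\mathfrak g_{\mathbb C}$. It follows that $\theta$ and the roots of degree one span $\mathfrak t^*$. Choose roots $\alpha,\beta$ of degree one such that $\theta,\alpha,\beta$ are independent on $\mathfrak l$. Then $\theta-\alpha$ and $\theta-\beta$ are also roots of degree one. Put

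$$a=e_{-\alpha}+e_{\alpha-\theta},\qquad b=e_\beta+e_{\theta-\beta},\qquad g=\exp s(a+b).$$

Extend the inner product bilinearly. For $H\in\mathfrak l$, comparison of degrees gives

$$\langle H,\operatorname{Ad}_ge_\theta\rangle=\tfrac12s^2\langle[[H,a],a],e_\theta\rangle+O(s^3)=c_1s^2(\theta-2\alpha)(H)+O(s^3),$$

where $c_1=\frac12\langle[e_{-\alpha},e_{\alpha-\theta}],e_\theta\rangle\ne0$. Likewise,

$$\langle H,\operatorname{Ad}_ge_{-\theta}\rangle=c_2s^2(\theta-2\beta)(H)+O(s^3),\qquad\langle H,\operatorname{Ad}_gh\rangle=c_3\theta(H)+O(s),$$

with $c_2c_3\ne0$. These three functionals on $\mathfrak l$ are independent for small $s\neq0$. ∎

**Lemma 4.2.** Suppose that $\rho(\Xi)\le2\pi$, and put $x=\operatorname{ad}\Xi$. Assume that

(a) $\ker(x^2+4\pi^2)\cap\mathfrak k^\perp=0$;

(b) $\mathfrak k$ contains no nonzero $x$-invariant subspace.

Then the endpoint map of (1) is a submersion at $U_\Xi$, and $\Xi'\mapsto X_{\Xi'}(1)$ is a local diffeomorphism at $\Xi$.

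**Proof.** If the endpoint map is not a submersion, there is $Z\ne0$ such that $\operatorname{Ad}_{X_\Xi(t)}Z\in h_0^\perp\subseteq\mathfrak k$ for all $t\in[0,1]$. By (3), $e^{tx}Z\in\mathfrak k$, contrary to (b).

Now vary $\Xi$ in a direction $\xi$. The variation of $X_\Xi(t)$ is $e^{-tC\Xi}\zeta(t)e^{t\Xi}$, where

$$\zeta(t)=\int_0^te^{sx}\xi\,ds-w(t),\qquad w(t)=\int_0^te^{s\operatorname{ad}C\Xi}C\xi\,ds.$$

Suppose that $\zeta(1)=0$. Put $m=\xi+xw$. Since $w\in\mathfrak k$, we have $C[\Xi,w]=[C\Xi,w]$. Differentiation then gives

$$\dot w=Cm,\qquad\dot m=xCm,\qquad\dot\zeta-x\zeta=(I-C)m.$$

Integration by parts yields $\int_0^1\langle\dot\zeta,m\rangle dt=\int_0^1\langle x\zeta,Cm\rangle dt$. Hence

$$\int_0^1\langle\dot\zeta,\dot\zeta-x\zeta\rangle\,dt=-\int_0^1\langle(I-C)m,Cm\rangle\,dt\le0. \tag{10}$$

Expand $\zeta=\sum\zeta_ke^{2\pi ikt}$. In the Hermitian inner product, the left side of (10) is

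$$\sum_k2\pi k\,\langle\zeta_k,(2\pi k+ix)\zeta_k\rangle.$$

Every term is nonnegative, because $ix$ is Hermitian of norm at most $2\pi$. Thus both sides of (10) vanish.

Vanishing of the left side shows that $\dot\zeta-x\zeta$ is a constant $\nu$. Vanishing of the right side shows that $C\nu=0$. Moreover, $0=\zeta(1)=\int_0^1e^{sx}\nu\,ds$, so $(x^2+4\pi^2)\nu=0$. By (a), $\nu=0$.

Therefore $m=Cm\in\mathfrak k$ and $\dot m=xm$. By (b), $\xi=m(0)=0$. ∎

**Theorem 4.1.** Suppose that (D) fails. Then there is a nonempty open set of endpoints on which $\eta^*>\max\phi$. For each of these endpoints, there is exactly one $\Xi$ such that $U_\Xi$ is optimal, and $\rho(\Xi)>2\pi$. Consequently, (7) holds for all endpoints if and only if (D) holds.

**Proof.** Suppose that the projection $\mathfrak l$ of $\mathfrak k$ on $\mathfrak g_1$ has dimension at least three. Fix a Cartan subalgebra $\mathfrak t$ and a positive chamber, and let $\theta$ be the highest root of $\mathfrak g_1$. Choose $\Xi_0$ in the open chamber so that the positive roots take distinct values on it, the largest being $\theta(\Xi_0)=2\pi$.

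Each of the following conditions holds for an open dense set of $g\in G$.

(i) $(\operatorname{Ad}_g\mathfrak s_\theta)\cap\mathfrak k^\perp=0$. This is Lemma 4.1, applied to $\mathfrak l\subseteq\mathfrak g_1$.

(ii) No root plane is carried into $\mathfrak k$ by $\operatorname{Ad}_g$. Otherwise, by analyticity, $\mathfrak k$ would contain all conjugates of one such plane, and hence a nonzero ideal.

(iii) $(\operatorname{Ad}_g\mathfrak t)\cap\mathfrak k=0$. To see this, let $\bar K$ be the closure of the subgroup generated by $\mathfrak k$. The derived algebra of its Lie algebra lies in $\mathfrak k$, so its Lie algebra contains no nonzero ideal of $\mathfrak g$. The maximal torus therefore acts on $G/\bar K$ with finite kernel. For a torus action on a connected manifold, the stabilizer equals the kernel on an open dense set. This proves (iii).

Choose $g$ satisfying all three conditions, and put $\Xi=\operatorname{Ad}_g\Xi_0$. By (F2),

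$$\operatorname{Log}e^\Xi\subset\Xi+\operatorname{Ad}_g\mathfrak s_\theta.$$

By (i) and Corollary 2.1, $U_\Xi$ is the only optimal control for its endpoint. Condition (i) also gives hypothesis (a) of Lemma 4.2. Every $\operatorname{ad}\Xi_0$-invariant subspace is a sum of root planes and a subspace of $\mathfrak t$, so (ii) and (iii) give hypothesis (b).

Let endpoints tend to $X_\Xi(1)$, and choose optimal controls $U_j$ for them. Every weak limit point of $U_j$ is optimal, hence equals $U_\Xi$. Since the costs converge, $U_j\to U_\Xi$ in $L^2$. The endpoint map is a submersion at $U_\Xi$. Hence, for large $j$, the Lagrange multipliers of $U_j$ are unique, and they converge to that of $U_\Xi$. Thus $U_j=U_{\Xi_j}$ for a unique $\Xi_j$, and $\Xi_j\to\Xi$.

It now follows from Lemma 4.2 that, for every $\Xi'$ near $\Xi$, the only parameter giving an optimal control to $X_{\Xi'}(1)$ is $\Xi'$. Those $\Xi'$ with $\rho(\Xi')>2\pi$ give a nonempty open set of endpoints. At these endpoints, $\eta^*=\max\phi$ is impossible by Theorem 2.1 and (F2). The last assertion follows on combining this with Theorem 3.1. ∎

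## 5. Complexity of the Boundary Value Problem

In this section, $G=SU(N)$ and $\mathfrak k$ is the diagonal subalgebra. Write $U=iH$ and $|H|^2=\operatorname{tr}H^*H$, and let $\|\cdot\|$ denote the operator norm. For $0<\lambda\le\infty$, take $C=(1-1/\lambda)P$. The cost is

$$\eta_\lambda(H)=\int_0^1\big(|H|^2+(\lambda-1)|\operatorname{diag}H|^2\big)\,dt. \tag{11}$$

For $\lambda=\infty$, we require $\operatorname{diag}H=0$ and omit the last term. Denote the minimum by $\eta_\lambda^*$.

The extremals are given by (3) for all $\lambda$ and $N$. For $\lambda=1$, the boundary value problem amounts to taking a matrix logarithm. For $\lambda>1$ and $N\le3$, it is solved by Theorem 3.1. We shall prove the following two results.

**Theorem 5.1.** Let $\mathcal V$ be a nonempty algebraic subset of a real projective space. There exist $N$ and $X_1\in SU(N)$ such that, for every $1<\lambda\le\infty$, the set of optimal controls is homeomorphic to two disjoint copies of $\mathcal V$. The copies are exchanged by $H\mapsto-H$.

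**Theorem 5.2.** Let $\lambda\ne1$ be a positive rational number or $\infty$. There is a constant $c$ such that the following problem is NP-hard: given $N$ and a matrix $X_1\in SU(N)$ with entries in $\mathbb Q(i)$, compute $\eta^*_\lambda(X_1)$ to within $N^{-c}$.

Theorem 5.1 is in the spirit of the universality theorems for linkages (Ref. 18). In connection with Theorem 5.2, Nielsen (Ref. 19) related special geodesics on unitary groups to the closest vector problem, and quadratic optimization over Grassmannians is known to be NP-hard (Ref. 20). Here the cost is fixed for each $N$, and only the endpoint varies.

All the endpoints that we use are reflections. Let $n$ be even, and let $f_1,\dots,f_N\in\mathbb C^n$ be a *tight frame*, meaning that $\sum f_jf_j^*=\gamma I$ with $\gamma>0$. Let $R$ be the matrix with rows $f_j^*/\sqrt\gamma$. Then $R^*R=I$, and $\Pi=RR^*$ is an orthogonal projection of rank $n$. Put

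$$X_1=I-2\Pi\in SU(N). \tag{12}$$

If the $f_j$ have Gaussian integer entries, then $X_1$ has entries in $\mathbb Q(i)$.

Let $\mathcal J$ be the set of Hermitian $n\times n$ matrices with $J^2=I$ and $\operatorname{tr}J=0$. Then

$$d(X_1)^2=n\pi^2,\qquad\operatorname{Log}X_1=\{i\pi RJR^*:J\in\mathcal J\},\qquad(RJR^*)_{jj}=f_j^*Jf_j/\gamma. \tag{13}$$

For $\lambda>1$, (F1) and (11) give $\eta_\lambda(H)\ge n\pi^2$ for every control reaching $X_1$. Equality holds exactly for the constant controls

$$H=\pi RJR^*,\qquad J\in\mathcal J,\qquad f_j^*Jf_j=0\quad\text{for all }j. \tag{14}$$

The next lemma shows that these conditions can express arbitrary homogeneous linear equations.

**Lemma 5.1.** Let $p$ be a power of two, let $Q_1,\dots,Q_q$ be Hermitian $p\times p$ matrices, and put $S=\operatorname{diag}(I_p,-I_p)$ and $n=2p^2$. There is a tight frame in $\mathbb C^n=\mathbb C^p\otimes\mathbb C^{2p}$ with the following properties.

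(i) A Hermitian $J$ satisfies $f_j^*Jf_j=0$ for all $j$ if and only if $J=K\otimes S$ with $\operatorname{tr}KQ_i=0$ for all $i$.

(ii) If $|f_j^*Jf_j|\le\beta$ for all $j$, then there is a Hermitian $K$ with

$$\|J-K\otimes S\|\le c_0n\beta,\qquad|\operatorname{tr}KQ_i|\le c_0n(p+|Q_i|^2)\beta,$$

where $c_0$ is an absolute constant.

(iii) If the $Q_i$ have entries in $\{0,\pm1,\pm i\}$, then the frame has Gaussian integer entries and can be constructed in time polynomial in $p$ and $q$. In this case, $|f_j|^2\le8p^2$.

**Proof.** Identify $\mathbb C^n$ with the $p\times2p$ matrices $F$. The quadratic form of $K\otimes S$ takes the value $\operatorname{tr}(KFSF^*)$ on $F$.

Let $\mathcal X\subset\mathbb C^p$ consist of the vectors $(1+i)e_a$ and $e_a+i^ke_b$, where $a\ne b$ and $0\le k\le3$. They all have the same length. Let $\mathcal Y\subset\mathbb C^{2p}$ consist of the vectors $(u,i^kw)$ with $u,w\in\mathcal X$. Begin with the list

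$$x\otimes y\quad(x\in\mathcal X,\ y\in\mathcal Y),\qquad F_i=(I+Q_i,\ I-Q_i)\quad(1\le i\le q).$$

The matrix $FSF^*$ is zero for vectors of the first kind and equals $4Q_i$ for $F_i$.

By polarization, every $p\times p$ matrix unit $E_{ab}$ is a linear combination of the $xx^*$. The same holds, with the $yy^*$, for the $2p\times2p$ matrices

$$E_{cd}\quad(c\ne d),\qquad E_{cc}+E_{dd}\quad(c\le p<d).$$

Indeed, summing $yy^*$ over $k$ against $1$ and $i^{\pm k}$ isolates $uu^*\oplus ww^*$ and the two off-diagonal blocks. One then polarizes in $u$ or in $w$. The numbers of terms and the coefficients are bounded by absolute constants.

Write $J=\sum J_{cd}\otimes E_{cd}$, and put $K=J_{11}$. Under the hypothesis of (ii), the preceding paragraph shows that every entry of $J-K\otimes S$ is $O(\beta)$. This gives the first estimate in (ii). Evaluation on $F_i$ gives the second, since $|F_i|^2=2(p+|Q_i|^2)$. Taking $\beta=0$ gives the forward implication in (i).

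It remains to make the list tight without destroying the reverse implication. Let $\Sigma=\sum FF^*$, summed over the list. Append vectors $x\otimes(e_1+e_{p+1})$. Each has $FSF^*=0$ and adds $2xx^*$ to $\Sigma$. By the spectral theorem, they can be chosen to make $\Sigma$ scalar.

In case (iii), $\Sigma/2$ has Gaussian integer entries of polynomial magnitude. We then use vectors $x=e_a+i^ke_b$ to cancel its off-diagonal entries, and vectors $x=e_a$ to equalize its diagonal.

Finally, replace each $F$ by all the matrices $F\Omega$, where $\Omega$ ranges over the $4p^2$ tensor products of Pauli matrices of size $2p$, including the identity. These satisfy

$$\Omega S\Omega^*=\pm S,\qquad\sum_\Omega\Omega T\Omega^*=2p(\operatorname{tr}T)I.$$

The first identity preserves (i). The second gives $\sum f_jf_j^*=2p\,\Sigma\otimes I$, which is scalar. ∎

**Proof of Theorem 5.1.** After a Veronese embedding, $\mathcal V$ is defined by real quadratic equations $v^TA_iv=0$. By adding coordinates whose squares are required to vanish, we may assume that $v\in\mathbb R^{p-1}$, with $p$ a power of two.

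Impose the following real-linear conditions on a Hermitian $p\times p$ matrix $K$:

$$K=\sigma\oplus K',\quad\sigma\in\mathbb R,\quad K'\text{ real},\quad\operatorname{tr}K'=(p-3)\sigma,\quad\operatorname{tr}A_i(\sigma I-K')=0.$$

Each can be written as a set of equations $\operatorname{tr}KQ=0$. The solutions with $K^2=I$ are exactly

$$K=\pm\big(1\oplus(I-2vv^T)\big),\qquad|v|=1,\quad[v]\in\mathcal V.$$

Take the frame of Lemma 5.1 and the endpoint (12). Since $\mathcal V$ is nonempty, (14) has solutions. The optimal controls are therefore the constants $\pi R(K\otimes S)R^*$, with $K$ as above. This linear parametrization is injective, so it is a homeomorphism onto its image. ∎

For Theorem 5.2, we need one estimate on each side of $\lambda=1$. Below, $c_\lambda$ denotes a sufficiently large constant depending only on $\lambda$.

**Lemma 5.2.** Let $1<\lambda\le\infty$ and $\epsilon\le1/16$. If $\eta^*_\lambda(X_1)\le n\pi^2+\epsilon$ for the endpoint (12), then there is a Hermitian $n\times n$ matrix $J$ with

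$$\|J\|\le1,\qquad\|J^2-I\|\le5\sqrt\epsilon,\qquad|f_j^*Jf_j|\le c_\lambda\gamma\sqrt\epsilon\quad\text{for all }j.$$

**Proof.** Let $H$ be optimal. Its trajectory is analytic by (3). By Rellich's theorem (Ref. 21, Chapter II), we can write

$$X(t)=\sum_ke^{i\theta_k(t)}v_k(t)v_k(t)^*,\qquad\theta_k(0)=0,$$

with analytic angles and an analytic orthonormal basis. Then $\dot\theta_k=v_k^*Hv_k$. Put $\Theta(t)=\sum\theta_k(1)v_k(t)v_k(t)^*$. Since $\int_0^1\operatorname{tr}(H\Theta)\,dt=\sum\theta_k(1)^2$, we have

$$\sum_k\theta_k(1)^2+\int_0^1\big(|H-\Theta|^2+(\lambda-1)|\operatorname{diag}H|^2\big)dt\le n\pi^2+\epsilon. \tag{15}$$

Each $\theta_k(1)$ is an integer multiple of $\pi$, and exactly $n$ of the multiples are odd. By (15), those $n$ angles are $\pm\pi$, the others are zero, and the integral is at most $\epsilon$. Thus $\Pi_t=\Theta(t)^2/\pi^2$ is a projection, with $\Pi_1=\Pi$. Also,

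$$|\theta_k(t)-t\theta_k(1)|\le\sqrt\epsilon\le1/4.$$

For $t\ge1/2$, the eigenvalues of $X(t)$ on the range and on the kernel of $\Pi_t$ are therefore at distance at least one. Differentiating $[X,\Pi_t]=0$ in the basis $v_k$ gives $|\dot\Pi_t|\le|H-\Theta|$. Hence $|\Pi_t-\Pi|\le\sqrt\epsilon$ on $[1/2,1]$.

Choose $t\in[1/2,1]$ at which the integrand in (15) is at most $2\epsilon$. Then $|\operatorname{diag}\Theta(t)|\le c_\lambda\sqrt\epsilon$. Put $J=R^*\Theta(t)R/\pi$. Since $\Theta=\Pi_t\Theta\Pi_t$,

$$|RJR^*-\Theta(t)/\pi|\le2\sqrt\epsilon.$$

The estimates follow from this inequality, $|\Pi_t-\Pi|\le\sqrt\epsilon$, and (13). ∎

**Lemma 5.3.** Let $0<\lambda<1$. For the endpoint (12), put

$$\delta=\max_j\Pi_{jj},\qquad\mu=\max_{J\in\mathcal J}|\operatorname{diag}RJR^*|^2.$$

If $n\delta\le1/c_\lambda$, then

$$0\le n\pi^2-(1-\lambda)\pi^2\mu-\eta^*_\lambda(X_1)\le c_\lambda n^{5/2}\delta^{3/2}.$$

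**Proof.** The first inequality is obtained from the constant controls $\pi RJR^*$.

For the second, put $\kappa=\lambda/(1-\lambda)$. By (3), there are a Hermitian $M$ and a real traceless diagonal $L$ such that

$$W:=e^{iL}X_1=e^{iM},\qquad\eta_\lambda^*(X_1)=|M|^2+\kappa|L|^2\ge d(W)^2+\kappa|L|^2. \tag{16}$$

We first show that $L$ is small. For real $\theta$, we have $|\theta|+\frac\pi2|e^{i\theta}+1|\ge\pi$. The spectral theorem and the triangle inequality give

$$|M|\ge|M\Pi|\ge\pi\sqrt n-\tfrac\pi2|(W+I)\Pi|\ge\pi\sqrt n-\tfrac\pi2\sqrt\delta\,|L|,$$

because $(W+I)\Pi=(I-e^{iL})\Pi$. Thus $|M|^2\ge n\pi^2-\pi^2\sqrt{n\delta}\,|L|$. Since $\eta_\lambda^*(X_1)\le n\pi^2$, it follows that

$$|L|\le\varepsilon:=\pi^2\sqrt{n\delta}/\kappa.$$

By the hypothesis on $n\delta$, we may assume that $\varepsilon\le1/4$ and $\delta\le1/2$.

The eigenangles of $e^{isL}X_1$ move with speed at most $\varepsilon$, and their sum is constant. Hence $W$ has $n$ eigenvalues $-e^{i\varphi_k}$ and $N-n$ eigenvalues $e^{i\psi_l}$, where

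$$|\varphi_k|,|\psi_l|\le\varepsilon,\qquad\sum\varphi_k+\sum\psi_l=0.$$

Order the $\varphi_k$ increasingly. Put $\sigma_k=1$ for $k\le n/2$ and $\sigma_k=-1$ otherwise. The numbers $\sigma_k\pi+\varphi_k$ and $\psi_l$ have sum zero and lie in an interval of length $2\pi$. By (F2),

$$d(W)^2\ge n\pi^2+2\pi\sum\sigma_k\varphi_k+\sum\psi_l^2. \tag{17}$$

The last sum satisfies

$$\sum\psi_l^2\ge|W-I|^2-4n=2\sum_j(1-\cos L_{jj})(1-2\Pi_{jj})\ge|L|^2-2\delta\varepsilon^2-\varepsilon^4. \tag{18}$$

To estimate the $\varphi_k$, write a vector as $v=v'+v''$, with $v'=\Pi v$. For $|\varphi|\le\varepsilon$, the equation $Wv=-e^{i\varphi}v$ is equivalent to

$$v''=i\tan\big((L-\varphi)/2\big)v'.$$

The corresponding eigenspace is therefore isomorphic to the kernel of

$$T(\varphi)=2R^*\tan\big((L-\varphi)/2\big)R.$$

The ordered eigenvalues of $T(\varphi)$ decrease strictly with $\varphi$. They are nonnegative at $-\varepsilon$ and nonpositive at $\varepsilon$, so their zeros are exactly the $\varphi_k$. Moreover,

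$$\|T(\varphi)-(R^*LR-\varphi)\|\le\varepsilon^3.$$

Thus $\varphi_k$ is within $\varepsilon^3$ of the $k$th eigenvalue of $R^*LR$. Let $J\in\mathcal J$ act by $\sigma_k$ on the corresponding eigenvectors. Then

$$\sum\sigma_k\varphi_k\ge\operatorname{tr}(LRJR^*)-n\varepsilon^3\ge-\sqrt\mu\,|L|-n\varepsilon^3. \tag{19}$$

Combine (16)–(19), and use

$$(1+\kappa)|L|^2-2\pi\sqrt\mu\,|L|\ge-\pi^2\mu/(1+\kappa)=-(1-\lambda)\pi^2\mu.$$

The remaining terms total $2\pi n\varepsilon^3+2\delta\varepsilon^2+\varepsilon^4$, which is at most $c_\lambda n^{5/2}\delta^{3/2}$. ∎

**Proof of Theorem 5.2.** *Case $\lambda>1$.* Given a list of triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in each triple (Ref. 22, Problem LO4). Equivalently, we ask for signs $z_0,z_1,\dots$ such that

$$z_0+z_a+z_b+z_c=0\quad\text{for each triple }\{a,b,c\}. \tag{20}$$

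Add unused variables so that the number $p$ of signs is a power of two. Apply Lemma 5.1 to the equations which say that $K$ is diagonal and that its diagonal satisfies (20). This produces the endpoint (12) in polynomial time. The numbers $p$, $n$, and $\gamma$ are bounded by a fixed power of $N$.

If (20) is solvable, then $\eta^*_\lambda(X_1)=n\pi^2$ by (14).

Conversely, suppose that $\eta^*_\lambda(X_1)\le n\pi^2+3N^{-c}$. Lemmas 5.2 and 5.1(ii) give a Hermitian $K$ for which $\|K^2-I\|$, the off-diagonal entries, and the sums in (20) are all at most $c_\lambda N^{c'-c/2}$ in absolute value. Here $c'$ is an absolute constant. If $c$ is large enough, each $K_{aa}$ is within $1/8$ of a sign $z_a$, and each of those sums has absolute value below $1/2$. The corresponding sums of signs are integers of absolute value below one, so (20) holds.

An approximation to within $N^{-c}$ therefore decides (20).

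*Case $\lambda<1$.* Let $\Gamma$ be a graph with $e$ edges and an even number $n$ of vertices. Let $b(\Gamma)$ be the least number of edges cut by a partition of the vertices into two equal parts. Computing $b(\Gamma)$ is NP-hard (Ref. 23).

Put $\gamma_0=4n+4$. For each edge $ab$, take the four vectors $e_a+i^ke_b$. For each vertex $a$, take $\gamma_0-4\deg a$ copies of $e_a$. These vectors form a tight frame with constant $\gamma_0$. If $J\in\mathcal J$ has diagonal $x$, then

$$\sum_f(f^*Jf)^2=\gamma_0|x|^2+8\sum_{ab\in\Gamma}\big(x_ax_b+|J_{ab}|^2\big)\le4n+4n|x|^2+8\sum_{ab\in\Gamma}x_ax_b.$$

Here we used $\operatorname{tr}J^2=n$, and equality holds when $J$ is diagonal.

The right side is convex in $x$, because the adjacency matrix has norm less than $n$. The vector $x$ lies in the polytope $\{x\in[-1,1]^n:\sum x_a=0\}$, whose vertices are the balanced sign vectors. The maximum over $\mathcal J$ is consequently $n\gamma_0+8e-16b(\Gamma)$.

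Repeat the whole frame $m=n^7$ times. For the resulting endpoint,

$$\delta\le\frac2{m\gamma_0},\qquad\mu=\frac{n\gamma_0+8e-16b(\Gamma)}{m\gamma_0^2},$$

and $N$ has order $n^9$. A change of one in $b(\Gamma)$ changes $(1-\lambda)\pi^2\mu$ by an amount of order $n^{-9}$. The error in Lemma 5.3 is $O(n^{-19/2})$. For all sufficiently large $n$, an approximation of $\eta^*_\lambda(X_1)$ to within $N^{-2}$ therefore determines $b(\Gamma)$. ∎

## 6. Conclusions

For costs which exceed a bi-invariant cost only along a subalgebra, we have determined exactly when the boundary conditions can be incorporated through the dual problem (7). Under Condition (D), the optimal controls come from a finite-dimensional concave maximization, and the cut time is given by (9). Without (D), the reduction fails. For the problems (11), explicit extremals are compatible with arbitrarily complicated sets of optimal controls when $\lambda>1$, and with an NP-hard optimal cost for every rational or infinite $\lambda\neq1$. Thus, unless P = NP, there is no efficient procedure for the optimal cost throughout the class integrated in Ref. 1.

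These results do not solve each individual problem for which (D) fails. In particular, they do not give the optimal synthesis for Example 4.1 of Ref. 1 in its original form, where $\mathfrak k=\mathfrak u(2)$. Nor do they show that the problems associated with symmetric spaces are computationally hard.
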